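\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\n}[1]{\overline{#1}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SymL}{SymL}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Can}{Can}
\DeclareMathOperator{\core}{core}
\newcommand{\Asyn}{\Aut_{\mathrm{syn}}}
\newcommand{\Asem}{\Aut_{\mathrm{sem}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{The Cost of Uncovering Hidden Symmetry in CNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAT tools detect the syntactic symmetries of a formula, which permute its clauses.
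The semantic symmetries, which permute its solutions, can be far more numerous.
Preprocessing is known to turn some of them into syntactic ones.
We ask how large an equivalent formula must be if it is to do so for all of them.

For formulas on the original variables we determine the worst case up to a constant factor in the exponent.
Let $F$ have $n$ variables and $s$ clauses, where $2\le s\le 2^n$, and let $\kappa=\sqrt{n\log s}$.
Then $F$ has a canonical equivalent CNF with $(2n/\kappa)^{O(\kappa)}$ clauses in which every semantic symmetry is syntactic.
For all $n^4\le s\le 2^n$, some formulas require $(2n/\kappa)^{\Omega(\kappa)}$ clauses.
For formulas of polynomial size the cost is thus $n^{\Theta(\sqrt{n\log n})}$, and a single symmetry can already cost $e^{(1+o(1))\sqrt{n\ln n}}$.
We also show that every transformation that preserves both equivalence and symmetry can be exponentially worse at shrinking a formula than subsumption and self-subsumption.
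Finally, for formulas of polynomial size, all semantic symmetries can be computed in time $2^{\tilde O(n^{1/3})}$ with an NP oracle, and $2^{\tilde O(n^{1/3})}$ clauses make them syntactic if new variables are allowed.
We prove no lower bound for encodings with new variables.
\end{abstract}

\section{Introduction}
A symmetry of a CNF formula is useful because it maps solutions to solutions.
Symmetry detection, however, looks for something narrower: it translates the formula into a graph and finds the permutations that map clauses to clauses \cite{CGLR,Sakallah}.
Permutations of the first kind are called semantic symmetries, and those of the second kind syntactic.
What a solver gets to see therefore depends on how the formula happens to be written.

Anders \cite{Anders} studied how this interacts with preprocessing.
He showed that some standard techniques destroy syntactic symmetry, and he designed variants that do not.
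He also found that preprocessing often uncovers \emph{hidden} symmetry, which was not syntactic in the input.
His paper sets the goal of detecting as much symmetry as possible, and it closes by asking how hidden symmetry can be uncovered systematically.
Later work has studied the cost of computing and of breaking a syntactic symmetry group \cite{ASS,ABR}.
We study the cost of making the group syntactic in the first place.

Consider an $m\times(m+1)$ matrix of variables $x_{i,j}$.
Require that in each row either at most one variable is true, or all of them are.
Now add the $m+1$ clauses $(x_{1,j}\vee\dots\vee x_{m,j})$, one for each column.
By the pigeonhole principle, these clauses say precisely that some row is entirely true.
Hence the variables of each row may be permuted independently of the other rows.
Most of these symmetries are hidden, since they do not respect the columns.
We will see that every equivalent formula in which they are all syntactic has at least $(m+1)^m$ clauses.

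How bad can this get?
There is a classical way to uncover all symmetry, namely to list all prime implicates.
This can take $2^{\Omega(n)}$ clauses for a formula of linear size: the formula $(y_1\vee\dots\vee y_m)\wedge\bigwedge_i(\n{y_i}\vee x_i)$ has more than $2^m$ prime implicates.
We are not aware of any earlier method that avoids $2^{\Omega(n)}$ clauses for all formulas of polynomial size.
The example above, in contrast, only forces a cost that is exponential in about $\sqrt n$.

\xparagraph{Contribution.}
We show that the square root is the truth.
Write $\kappa=\sqrt{n\log s}$ and assume $n^4\le s\le 2^n$.
Among formulas with $n$ variables and at most $s$ clauses, the worst-case size of an equivalent formula on the same variables in which all semantic symmetries are syntactic lies between
\[
(2n/\kappa)^{\kappa/6}\qquad\text{and}\qquad(2n/\kappa)^{12\kappa}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
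The upper bound is attained by a normal form.
Like the set of prime implicates, it depends only on the set of solutions and commutes with renaming.
The lower bound does not depend on running time.
It applies to every combination of clause learning, strengthening and deletion that preserves equivalence and adds no variables.

We obtain three further results. Table~\ref{tab:results} gives an overview of the size bounds.
\begin{enumerate}
\item \emph{One symmetry can be expensive.}
For formulas of polynomial size, the worst-case cost of uncovering a single symmetry on the original variables is $e^{(1+o(1))\sqrt{n\ln n}}$.
The lower bound also holds for a pair of symmetries each of which can be uncovered by doubling the formula (Theorem~\ref{thm:single}).

\item \emph{Preserving symmetry has a price.}
There are formulas with $N$ clauses that subsumption and self-subsumption, applied in a suitable order, reduce to $O(\log^4N)$ clauses.
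Every transformation that preserves both equivalence and symmetry leaves $\Omega(N/\log N)$ clauses (Theorem~\ref{thm:price}).
This includes the simultaneous self-subsumption of \cite{Anders}.

\item \emph{Detection and new variables are cheaper.}
For formulas of polynomial size, the semantic symmetry group can be computed in time $2^{\tilde O(n^{1/3})}$ with an NP oracle, and in expected time $2^{n-\Omega(n/\log n)}$ without one (Theorem~\ref{thm:detect} and Corollary~\ref{cor:time}).
With $O(n^2)$ new variables, $2^{\tilde O(n^{1/3})}$ clauses make the whole group syntactic (Theorem~\ref{thm:newvars}).
Here $\tilde O$ hides powers of $\log n$.
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
symmetries to be uncovered & upper bound & lower bound\\\hline
all, same variables & $n^{O(\sqrt{n\log n})}$ & $n^{\Omega(\sqrt{n\log n})}$\\
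one, same variables & $e^{(1+o(1))\sqrt{n\ln n}}$ & $e^{(1-o(1))\sqrt{n\ln n}}$\\
all, same variables, input of width $w$ & $(2en/w)^w$ & $\lfloor n/w\rfloor^w$\\
all, new variables allowed & $n^{O(n^{1/3}\log n)}$ & none proved here\\\hline
\end{tabular}
\caption{Worst-case number of clauses needed to make semantic symmetries syntactic, for inputs with $n$ variables and at most $n^c$ clauses, where $c\ge4$ is fixed. The third row assumes $w\ge3$ and $w(w+1)\le n$.}\label{tab:results}
\end{table}

\xparagraph{Size Bounds.}
Our upper bound replaces the formula by a symmetric probability distribution on implied clauses.
We then show that every non-solution is excluded by a clause that has a short description relative to this distribution.
Such descriptions are in the spirit of the fingerprints of Kleitman and Winston \cite{KW}.
We select them by maximizing a density, as is done for spread families \cite{ALWZ}.
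The quantity $\sqrt{n\log s}$ is familiar from the size--width relation for resolution \cite{BW} and from learning DNF formulas \cite{Bshouty,HR,ABFKP}.
Those arguments do not aim at a result that is invariant under renaming.

Lower bounds under symmetry requirements are known for circuits \cite{AD,Rossman}.
For extended formulations of polytopes, symmetry can force a superpolynomial increase in size \cite{KPT}.
Our lower bounds are elementary, and in the case of CNF they meet the upper bound.

\xparagraph{Algorithms.}
Semantic symmetry detection is the automorphism version of formula isomorphism, a coNP-hard problem in $\Sigma_2^p$ \cite{AT}.
The general algorithm of Luks \cite{Luks} solves it in time $2^{O(n)}$.
The work closest to ours is that of Arvind and Vasudev \cite{AV}, who use low-degree Fourier coefficients and hypergraph isomorphism to find \emph{approximate} isomorphisms of constant-depth circuits.
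To obtain exact symmetries, we use the threshold degree bound of Klivans and Servedio \cite{KS}, the uniqueness argument of Chow and Bruck \cite{Chow,Bruck}, and the hypergraph algorithm of Neuen \cite{Neuen}.

\section{Symmetry and Equivalence}\label{sec:prelim}
We first fix notation, largely following \cite{Anders}.
Logarithms written $\log$ are to base $2$.

\xparagraph{SAT.}
Let $V$ be a set of $n\ge2$ variables, and let $\Lit(V)$ be the set of its $2n$ literals.
A \emph{clause} is a set of literals, and a \emph{formula} $F$ is a set of $|F|$ clauses.
Its \emph{width} is the largest size of a clause.
Until Section~\ref{sec:newvars}, all formulas are over $V$, although they need not mention every variable.

We identify an \emph{assignment} with the set of literals that it makes true.
It is \emph{complete} if it has $n$ elements.
A complete assignment $\sigma$ \emph{falsifies} a clause $C$ if $C\cap\sigma=\emptyset$.
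It is a \emph{solution} of $F$ if it falsifies no clause of $F$, and a \emph{non-solution} otherwise.
We write $\Sol(F)$ for the set of solutions.
Formulas with the same solutions are \emph{equivalent}.
A clause is \emph{implied} by $F$ if no solution falsifies it.

\xparagraph{Symmetry.}
Let $\SymL(V)$ be the group of permutations $\varphi$ of $\Lit(V)$ with $\varphi(\n l)=\n{\varphi(l)}$ for all $l$.
It acts on clauses, formulas and assignments, and $\Sol(\varphi(F))=\varphi(\Sol(F))$.
The groups of \emph{syntactic} and \emph{semantic} symmetries are
\begin{align*}
\Asyn(F)&=\{\varphi\in\SymL(V)\mid\varphi(F)=F\},\\
\Asem(F)&=\{\varphi\in\SymL(V)\mid\varphi(\Sol(F))=\Sol(F)\}.
\end{align*}
If $F'$ is equivalent to $F$, then $\Asyn(F')\le\Asem(F)$.
We are interested in making the left side large.

\begin{definition}[Uncovering]
Let $\Gamma\subseteq\Asem(F)$.
A formula $F'$ over $V$ \emph{uncovers} $\Gamma$ if it is equivalent to $F$ and $\Gamma\subseteq\Asyn(F')$.
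\end{definition}

\xparagraph{Transformations.}
A transformation takes a formula $F$ to a formula $F'$ without adding variables.
It is \emph{equivalence-preserving} if $F'$ is always equivalent to $F$.
It is \emph{symmetry-preserving} if we always have $\varphi(F')=F'$ for all $\varphi\in\Asyn(F)$.
This restates the definition of \cite{Anders} over a fixed set of variables.

\emph{Subsumption} deletes a clause that properly contains another clause.
\emph{Self-subsumption} \cite{EB} deletes a literal $l$ from a clause $C$ if the formula has a clause $D\cup\{\n l\}$ with $D\subseteq C\smallsetminus\{l\}$.
Both rules preserve equivalence, and neither increases the number of clauses.

\section{Uncovering Symmetry on the Original Variables}\label{sec:main}
The obvious way to uncover a group is to add all images of all clauses.
For wide clauses this can produce exponentially many images.
We first show how to replace them by clauses with small orbits, and we then prove that no method does essentially better.

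\subsection{A Canonical Formula}\label{sec:upper}
We work with a probability distribution $\mu$ on clauses instead of a formula.
The advantage is that a distribution can be averaged over a group without losing the following property.

\begin{definition}[Cover]
A probability distribution $\mu$ on clauses is an \emph{$s$-cover} of $F$ if every clause in its support is implied by $F$, and every non-solution of $F$ falsifies a random clause $C\sim\mu$ with probability at least $1/s$.
\end{definition}

\xparagraph{Cores.}
Fix an integer $k$ with $1\le k\le n$, and put $\delta=k/(n+k)$.
A \emph{condition} is a pair $E=(A,B)$ of sets of literals, and its size is $|E|=|A|+|B|$.
We also write $E$ for the event that $A\subseteq C$ and $B\cap C=\emptyset$.
A condition is \emph{feasible} if $\mu(E)>0$.
For a feasible condition we define
\[
p_E(l)=\mu(l\in C\mid E),\qquad \core(E)=\{l\in\Lit(V)\mid p_E(l)>\delta\}.
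\]
Let $K(F,\mu,k)$ be the set of all clauses that are implied by $F$ and have the form
\[
\core(E)\cup X,\qquad\text{where $E$ is feasible, }|E|\le k,\ X\subseteq\Lit(V),\ |X|\le k.
\]
A core may be very wide, but it is determined by at most $k$ literals.
The construction makes no choices, so for every $\varphi\in\SymL(V)$ we have
\begin{equation}\label{eq:equivariant}
\varphi(K(F,\mu,k))=K(\varphi(F),\varphi(\mu),k).
\end{equation}
Moreover, it depends on $F$ only through $\Sol(F)$.

A condition is a subset of two copies of $\Lit(V)$.
Using $\sum_{j\le k}\binom{N}{j}\le(eN/k)^k$, we get
\begin{equation}\label{eq:count}
|K(F,\mu,k)|\le(4en/k)^k(2en/k)^k\le(8n/k)^{2k}.
\end{equation}
The main point is that these clauses already exclude every non-solution.

\begin{lemma}\label{lem:core}
Let $\mu$ be an $s$-cover of $F$, and let $1\le k\le n$ satisfy $k^2\ge n\log s$.
Then $K(F,\mu,k)$ is equivalent to $F$.
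\end{lemma}
\begin{proof}
All clauses of $K(F,\mu,k)$ are implied by $F$.
It remains to show that every non-solution $\sigma$ falsifies one of them.
For a feasible condition $E$, let
\[
f(E)=\mu(\sigma\text{ falsifies }C\mid E).
\]
Choose a feasible condition $E=(A,B)$, of any size, that maximizes $f(E)(1-\delta)^{|E|}$.
The empty condition achieves at least $1/s$, so $f(E)>0$.
By maximality, every feasible condition $E'$ with $|E'|\le|E|+1$ satisfies
\begin{equation}\label{eq:max}
f(E')\le\frac{f(E)}{1-\delta}.
\end{equation}

\textit{(The condition is small.)}
Since $f(E)\le1$, we have $(1-\delta)^{|E|}\ge1/s$, that is, $(1+k/n)^{|E|}\le s$.
As $\log(1+u)\ge u$ for $0\le u\le1$, it follows that $|E|\le(n\log s)/k\le k$.

\textit{(The core is falsified.)}
Let $l\in\sigma$.
No clause falsified by $\sigma$ contains $l$.
Since $f(E)>0$, the condition $E'=(A,B\cup\{l\})$ is therefore feasible, and
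\[
f(E')=\frac{f(E)}{1-p_E(l)}.
\]
By \eqref{eq:max} we get $p_E(l)\le\delta$.
Hence $\core(E)\cap\sigma=\emptyset$.

\textit{(Few literals are missing.)}
Let $l$ be a literal outside $\sigma\cup\core(E)$.
If $p_E(l)>0$, then $E'=(A\cup\{l\},B)$ is feasible.
Bayes' rule and \eqref{eq:max} give
\[
\mu(l\in C\mid E\text{ and }\sigma\text{ falsifies }C)
=\frac{p_E(l)\,f(E')}{f(E)}
\le\frac{\delta}{1-\delta}=\frac kn.
\]
If $p_E(l)=0$, the left side is zero.
A clause falsified by $\sigma$ only contains literals outside $\sigma$, and there are $n$ of these.
So, conditioned on $E$ and on $\sigma$ falsifying $C$, the expected size of $C\smallsetminus\core(E)$ is at most $k$.

In particular, the support of $\mu$ contains a clause $C$ that is falsified by $\sigma$ and for which $X=C\smallsetminus\core(E)$ has at most $k$ elements.
The clause $\core(E)\cup X$ contains $C$, so it is implied by $F$.
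It thus belongs to $K(F,\mu,k)$, and it is falsified by $\sigma$.
\end{proof}

To obtain a normal form, we only need a cover that is itself canonical.

\begin{theorem}\label{thm:upper}
There is a transformation that takes every formula $F$ over $V$ to an equivalent formula $\Can(F)$ over $V$ with the following properties.
\begin{enumerate}
\item $\Can(F)$ depends only on $\Sol(F)$, and $\Can(\varphi(F))=\varphi(\Can(F))$ for all $\varphi\in\SymL(V)$.
\item $\Asyn(\Can(F))=\Asem(F)$.
\item If $F$ is equivalent to a formula with at most $s$ clauses, where $2\le s\le2^n$, then
\[
|\Can(F)|\le(2n/\kappa)^{12\kappa},\qquad\text{where }\kappa=\sqrt{n\log s}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $F$ has no non-solution, put $\Can(F)=\emptyset$.
Otherwise, let $s_0$ be the least number of clauses in a formula equivalent to $F$.
We have $1\le s_0\le2^n$.
Define $\mu$ by choosing uniformly an equivalent formula with $s_0$ clauses, and then choosing uniformly one of its clauses.
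A non-solution falsifies a clause in each of these formulas, so $\mu$ is an $s_0$-cover.
Put
\[
k_0=\Bigl\lceil\sqrt{n\log\max\{2,s_0\}}\Bigr\rceil\le n,\qquad\Can(F)=K(F,\mu,k_0).
\]
By Lemma~\ref{lem:core}, this formula is equivalent to $F$.

The number $k_0$ and the distribution $\mu$ depend only on $\Sol(F)$.
Replacing $F$ by $\varphi(F)$ leaves $k_0$ unchanged and replaces $\mu$ by $\varphi(\mu)$.
Together with \eqref{eq:equivariant}, this proves the first property.
If $\varphi\in\Asem(F)$, then $\varphi(F)$ is equivalent to $F$, so $\varphi(\Can(F))=\Can(\varphi(F))=\Can(F)$.
This proves the second property.

For the third, let $k=\lceil\kappa\rceil$.
Then $k_0\le k\le\min\{n,2\kappa\}$.
The last expression in \eqref{eq:count} is increasing for $1\le k\le n$.
Hence
\[
|\Can(F)|\le(8n/k)^{2k}\le(8n/\kappa)^{4\kappa}\le(2n/\kappa)^{12\kappa},
\]
where the final step uses $\kappa\le n$.
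\end{proof}

Note that the bound is $2^{o(n)}$ whenever $s=2^{o(n)}$.
The definition of $\Can$ is not meant as an algorithm.
Corollary~\ref{cor:construct} gives a procedure that uncovers all symmetries within the same size bound.

\subsection{Lower Bounds}\label{sec:lower}
All our lower bounds come from a generalization of the example in the introduction.

\xparagraph{Block Formulas.}
Let $q_1,\dots,q_m\ge2$.
The $i$-th \emph{block} consists of the variables $x_{i,a}$ with $a\in\mathbb Z_{q_i}$.
There may also be some \emph{padding} variables.
Under a complete assignment, a block is \emph{sparse} if at most one of its variables is true, and \emph{full} if all of them are.
A \emph{block formula} is any formula whose solutions are exactly the assignments in which
\begin{enumerate}
\item all padding variables are false,
\item every block is sparse or full, and
\item at least one block is full.
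\end{enumerate}
The group $\Gamma=\Sym(\mathbb Z_{q_1})\times\dots\times\Sym(\mathbb Z_{q_m})$ permutes the variables within each block.
It consists of semantic symmetries.
We first show that small block formulas exist.

\begin{lemma}\label{lem:small}
Suppose there are $r$ padding variables, and let $\lambda=\prod_i(1-1/q_i)$.
There is a block formula of width at most $\max\{3,m\}$ with at most $r+\sum_iq_i^2+t$ clauses, where
\[
t=\Bigl\lfloor\lambda^{-1}\sum_i\ln q_i\Bigr\rfloor+1.
\]
If all blocks have the same size $q>m$, the statement also holds with $t=q$.
\end{lemma}
\begin{proof}
Unit clauses express the first requirement.
For the second we use
\[
(\n{x_{i,a}}\vee\n{x_{i,b}}\vee x_{i,b+1})\qquad\text{for all }i\text{ and all }a,b\text{ with }a\notin\{b,b+1\}.
\]
Sparse and full blocks satisfy these clauses.
Any other block has a true variable $x_{i,b}$ followed by a false variable $x_{i,b+1}$, as well as a second true variable $x_{i,a}$.
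It therefore violates one of them.

For $a\in\prod_i\mathbb Z_{q_i}$, let $C_a=(x_{1,a_1}\vee\dots\vee x_{m,a_m})$.
Every assignment with a full block satisfies $C_a$.
If all blocks are sparse, there is a tuple $z$ such that no variable other than $x_{i,z_i}$ is true in block $i$.
This assignment falsifies $C_a$ whenever $a$ \emph{avoids} $z$, meaning that $a_i\ne z_i$ for all $i$.
It thus suffices to find $t$ tuples such that every $z$ is avoided by one of them.

A uniformly random tuple avoids a fixed $z$ with probability $\lambda$.
For $t$ independent tuples, the expected number of $z$ that none of them avoids is at most $e^{-\lambda t}\prod_iq_i<1$.
So a suitable choice exists.
If all blocks have size $q>m$, we can take the $q$ constant tuples, since $z$ has at most $m$ distinct entries.
\end{proof}

On the other hand, every block formula has a clause that singles out variables in all blocks at once.

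\begin{lemma}\label{lem:clause}
Every block formula contains a clause $C$ such that, for every $i$, the set
\[
S_i=\{a\in\mathbb Z_{q_i}\mid x_{i,a}\in C\}
\]
is neither empty nor all of $\mathbb Z_{q_i}$.
The orbit of $C$ under $\Gamma$ has at least $\prod_iq_i$ elements.
\end{lemma}
\begin{proof}
Let $\sigma$ make exactly the variables $x_{1,0},\dots,x_{m,0}$ true.
No block is full, so $\sigma$ falsifies some clause $C$ of the formula.
In particular, $0\notin S_i$.
Making block $i$ full turns $\sigma$ into a solution, which must satisfy $C$.
The only literals that have become true are positive literals of block $i$, so $S_i\ne\emptyset$.

The set $S_i$ has $\binom{q_i}{|S_i|}\ge q_i$ images under $\Sym(\mathbb Z_{q_i})$, and the blocks are permuted independently.
\end{proof}

\xparagraph{All Symmetries.}
We can now match Theorem~\ref{thm:upper}.
The bound also limits partial success: a small formula can only exhibit a small fraction of the group.

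\begin{theorem}\label{thm:lower}
Let $n\ge16$ and $n^4\le s\le2^n$, and put $\kappa=\sqrt{n\log s}$.
There is a formula $F$ with $n$ variables and at most $s$ clauses such that every equivalent formula $F'$ on the same variables satisfies
\[
|F'|\cdot\frac{|\Asem(F)|}{|\Asyn(F')|}\ \ge\ (2n/\kappa)^{\kappa/6}.
\]
In particular, uncovering $\Asem(F)$ takes at least $(2n/\kappa)^{\kappa/6}$ clauses.
\end{theorem}
\begin{proof}
We have $16\le\kappa\le n$.
Put $q=\lceil2n/\kappa\rceil$, so that $2\le q\le3n/\kappa\le n$.
Take $m=\lfloor n/q\rfloor$ blocks of size $q$, and use the remaining variables as padding.
Then $m\ge n/(2q)\ge\kappa/6$.

Since $(1-1/q)^{-q}\le4$, the quantity $\lambda$ of Lemma~\ref{lem:small} satisfies
\[
\lambda^{-1}\le4^{m/q}\le4^{n/q^2}\le4^{\kappa^2/(4n)}=\sqrt s.
\]
Moreover, $m\ln q\le n$ and $mq^2\le n^2$, and there are at most $n-1$ padding variables.
We thus obtain a block formula $F$ with at most $n+n^2+n\sqrt s\le s$ clauses.

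Any equivalent $F'$ is a block formula as well.
Let $C\in F'$ be the clause from Lemma~\ref{lem:clause}.
Its orbit under $\Asem(F)$ has at least $q^m\ge(2n/\kappa)^{\kappa/6}$ elements.
Its orbit under $\Asyn(F')$ is contained in $F'$.
The former orbit is a union of images of the latter, one for each coset of $\Asyn(F')$ in $\Asem(F)$.
This gives the inequality.
\end{proof}

\xparagraph{Bounded Width.}
For narrow formulas, adding every implied clause of the same width turns out to be optimal up to a factor $2^{O(w)}$.

\begin{corollary}\label{cor:width}
Let $w\ge3$ and $n\ge w(w+1)$.
For every formula $F$ of width $w$ over $V$, some formula with at most $(2en/w)^w$ clauses uncovers $\Asem(F)$.
For some $F$ of width $w$ with $O(n^2)$ clauses, at least $\lfloor n/w\rfloor^w$ clauses are necessary, whatever their width.
\end{corollary}
\begin{proof}
The implied clauses of width at most $w$ form an equivalent formula that is invariant under $\Asem(F)$.
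There are at most $(2en/w)^w$ of them.
For the lower bound, take $w$ blocks of size $\lfloor n/w\rfloor>w$, and apply Lemmas~\ref{lem:small} and~\ref{lem:clause}.
\end{proof}

\xparagraph{One Symmetry.}
One might hope to avoid the blow-up by uncovering only a few symmetries.
This fails already for one.
We use the theorem of Landau \cite{Landau} that the largest order of a permutation of $n$ points is $e^{(1+o(1))\sqrt{n\ln n}}$.
By the prime number theorem, the same estimate holds for the product of the first $m$ primes, where $m$ is maximal such that their sum is at most $n$.

\begin{theorem}\label{thm:single}
The following hold as $n\to\infty$.
\begin{enumerate}
\item For every $F$ over $V$ and every $\varphi\in\Asem(F)$, some formula with at most $|F|\cdot e^{(1+o(1))\sqrt{n\ln n}}$ clauses uncovers $\{\varphi\}$.
\item There are a formula $F$ over $V$ with $O(n^2)$ clauses and involutions $\alpha,\beta\in\Asem(F)$ such that uncovering $\{\beta\circ\alpha\}$ takes at least $e^{(1-o(1))\sqrt{n\ln n}}$ clauses.
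The same is true of $\{\alpha,\beta\}$, although $2|F|$ clauses suffice for either involution alone.
\end{enumerate}
\end{theorem}
\begin{proof}
The formula $\bigcup_j\varphi^j(F)$ uncovers $\{\varphi\}$, and its size is at most $|F|$ times the order of $\varphi$.
That order is at most twice the order of the permutation that $\varphi$ induces on the variables.
This proves the first statement, and also the claim about a single involution.

For the second statement, let $q_1,\dots,q_m$ be the first $m$ primes, with $m$ as above, and pad to $n$ variables.
Since $q_i\ge i+1$, we have $\lambda\ge\prod_{i=1}^m i/(i+1)=1/(m+1)$.
Lemma~\ref{lem:small} thus gives a block formula with $O(n^2)$ clauses.
Define $\alpha(x_{i,a})=x_{i,-a}$ and $\beta(x_{i,a})=x_{i,1-a}$, fixing the padding variables.
Then $\varphi=\beta\circ\alpha$ rotates every block by one step.

Let $F'$ uncover $\{\varphi\}$, and let $C\in F'$ be the clause from Lemma~\ref{lem:clause}.
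If $\varphi^j(C)=C$, then $S_i+j=S_i$ for every $i$.
As $q_i$ is prime and $S_i$ is a nonempty proper subset of $\mathbb Z_{q_i}$, this forces $q_i\mid j$.
Hence $F'$ contains $\prod_iq_i$ distinct images of $C$.
Finally, a formula that uncovers $\{\alpha,\beta\}$ also uncovers $\{\varphi\}$.
\end{proof}

\subsection{The Price of Preserving Symmetry}\label{sec:price}
Self-subsumption can destroy symmetry, which is why \cite{Anders} replaces it by a more cautious rule.
It is natural to ask whether some other rule could preserve symmetry and still shrink formulas as well as self-subsumption does.
Among equivalence-preserving rules, none can.

\begin{theorem}\label{thm:price}
For infinitely many $N$, there is a formula $F$ with $N$ clauses and the following properties.
\begin{enumerate}
\item Some exhaustive application of subsumption and self-subsumption reduces $F$ to $O(\log^4N)$ clauses.
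\item Every transformation that is equivalence-preserving and symmetry-preserving takes $F$ to a formula with $\Omega(N/\log N)$ clauses.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $m\ge2$ blocks of size $q=m+1$, and padding variables $u_j$ for $j\in\mathbb Z_q$.
For each block define
\[
B_{i,*}=\{x_{i,b}\mid b\in\mathbb Z_q\},\qquad
B_{i,a}=\{\n{x_{i,a}}\}\cup\{x_{i,b}\mid b\ne a\}\quad(a\in\mathbb Z_q).
\]
The formula $F$ consists of
\begin{itemize}
\item the unit clauses $\{\n{u_j}\}$,
\item the ternary clauses $\{\n{x_{i,a}},\n{x_{i,b}},x_{i,c}\}$ for all $i$ and all distinct $a,b,c$, and
\item the clauses $D_{j,z}=\{u_j\}\cup B_{1,z_1}\cup\dots\cup B_{m,z_m}$ for all $j\in\mathbb Z_q$ and $z\in(\mathbb Z_q\cup\{*\})^m$.
\end{itemize}
The ternary clauses say that every block is sparse or full.
Given the unit clauses, the clauses $D_{j,z}$ exclude exactly the assignments in which all blocks are sparse.
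So $F$ is a block formula, and $\Gamma\le\Asyn(F)$.
Its size is $N=q(q+1)^m+O(m^4)=\Theta(mq^m)$.
By Lemma~\ref{lem:clause}, every equivalent formula that is invariant under $\Gamma$ has at least $q^m=\Omega(N/\log N)$ clauses.
This proves the second statement.

For the first, fix $j$.
We strengthen clauses containing $u_j$ until $C_j=\{x_{1,j},\dots,x_{m,j}\}$ appears.
We process the blocks in order.
Before block $i$ is processed, the formula will contain
\[
\{u_j,x_{1,j},\dots,x_{i-1,j}\}\cup B_{i,z_i}\cup\dots\cup B_{m,z_m}
\qquad\text{for all }z_i,\dots,z_m\ne j.
\]
This holds for $i=1$.
To process block $i$, fix $z_{i+1},\dots,z_m$, and let $R$ be the part of the displayed clause that lies outside block $i$.
For each $a\in\mathbb Z_q\smallsetminus\{j\}$, we delete from $R\cup B_{i,a}$ every literal $x_{i,b}$ with $b\notin\{a,j\}$.
This is a self-subsumption with the ternary clause $\{\n{x_{i,a}},\n{x_{i,b}},x_{i,j}\}$.
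It leaves the clause $R\cup\{\n{x_{i,a}},x_{i,j}\}$.
Using these clauses, we then delete every $x_{i,a}$ with $a\ne j$ from $R\cup B_{i,*}$.
This leaves $R\cup\{x_{i,j}\}$, as required.
Different choices of $R$ concern different clauses, so these steps do not interfere with each other.

After the last block we have $\{u_j\}\cup C_j$, from which we delete $u_j$ using its unit clause.
We do this for every $j$.
A clause that has been strengthened from $D_{j,z}$ still contains $C_j$.
An untouched clause $D_{j,z}$ contains $C_{j'}$ for any $j'\in\mathbb Z_q$ that does not occur in $z$, and such a $j'$ exists because $q>m$.
Subsumption therefore removes everything except the unit clauses, the ternary clauses and the $C_j$.
These are $O(m^4)=O(\log^4N)$ clauses, and further applications of the two rules cannot increase their number.
\end{proof}

Theorem~\ref{thm:upper} bounds how large this price can be in general.
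If any equivalence-preserving procedure reduces $F$ to $s$ clauses, where $2\le s\le 2^n$, then the symmetry-preserving transformation $\Can$ yields at most $(2n/\kappa)^{12\kappa}$ clauses.

\section{Detecting Semantic Symmetry}\label{sec:detect}
So far, the object that exhibits the symmetries had to be an equivalent formula on the same variables.
For detection, any structure with the right automorphism group will do.
We show that for formulas of polynomial size such a structure can be much smaller than the bound of Theorem~\ref{thm:lower}.
Throughout this section, $F$ has at most $s$ clauses, where $2\le s\le2^n$.

\subsection{A Hypergraph Model}
Klivans and Servedio \cite{KS} proved that a DNF formula with $s$ terms over $n$ variables is the sign of a real polynomial of degree $O(n^{1/3}\log s)$.
We apply this to the negation of $F$.
Let $d\le n$ be the resulting degree bound, and let $\mathcal P$ be the set of assignments with at most $d$ literals.
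Its size is $M=n^{O(d)}$.

For $c\in\mathbb R^{\mathcal P}$ and a complete assignment $\sigma$, let $P_c(\sigma)$ be the sum of the $c_\rho$ with $\rho\in\mathcal P$ and $\rho\subseteq\sigma$.
Every polynomial of degree at most $d$ in $0/1$ variables has this form.
After shifting and scaling the polynomial of \cite{KS}, we see that the polyhedron
\[
Q=\{c\in\mathbb R^{\mathcal P}\mid P_c(\sigma)\ge1\text{ for all solutions }\sigma,\ P_c(\sigma)\le-1\text{ for all non-solutions }\sigma\}
\]
is nonempty.
Let $c^*$ be its unique point of least Euclidean norm.
Furthermore, for $\rho\in\mathcal P$, let $\#(\rho)$ be the number of solutions that contain $\rho$.
We regard both $c^*$ and $\#$ as colorings of the hypergraph $\mathcal P$ on the vertex set $\Lit(V)$.
For the second coloring, the argument below is that of Chow and Bruck \cite{Chow,Bruck}.

\begin{lemma}\label{lem:model}
For $\varphi\in\SymL(V)$, the following are equivalent:
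\begin{enumerate}
\item $\varphi\in\Asem(F)$;
\item $c^*_{\varphi(\rho)}=c^*_\rho$ for all $\rho\in\mathcal P$;
\item $\#(\varphi(\rho))=\#(\rho)$ for all $\rho\in\mathcal P$.
\end{enumerate}
\end{lemma}
\begin{proof}
A semantic symmetry clearly preserves $\#$.
It also permutes the coordinates of $\mathbb R^{\mathcal P}$ and maps $Q$ onto itself, so it fixes $c^*$.

If $\varphi$ preserves $c^*$, then $P_{c^*}(\varphi(\sigma))=P_{c^*}(\sigma)$ for all $\sigma$.
The sign of this value decides whether $\sigma$ is a solution, so $\varphi\in\Asem(F)$.

Finally, suppose that $\varphi$ preserves $\#$, and let $T=\varphi^{-1}(\Sol(F))$.
Exactly $\#(\varphi(\rho))=\#(\rho)$ members of $T$ contain $\rho$.
Hence
\[
\sum_{\sigma\in T}P_{c^*}(\sigma)=\sum_{\rho\in\mathcal P}c^*_\rho\,\#(\rho)=\sum_{\sigma\in\Sol(F)}P_{c^*}(\sigma).
\]
Now $P_{c^*}$ is positive on solutions and negative elsewhere.
So $\Sol(F)$ is the only set of complete assignments on which the sum is this large, and $T=\Sol(F)$.
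\end{proof}

\subsection{Algorithms}
We use the following result of Neuen \cite{Neuen}, which builds on the algorithm of Babai \cite{Babai}.
Given generators of a permutation group on $N$ points and a family of $M$ sets of points, one can compute generators of the stabilizer of the family in time $(N+M)^{(\log N)^{O(1)}}$.
It is important here that the exponent does not depend on $M$.

\begin{theorem}\label{thm:detect}
Generators of $\Asem(F)$ can be computed deterministically in time
\[
\exp\bigl(n^{1/3}\log s\cdot(\log n)^{O(1)}\bigr)
\]
with either of the following:
\begin{enumerate}
\item an oracle that counts the solutions of $F$ containing a given assignment, or
\item an NP oracle, whose queries may be as long as the running time.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that we know the color classes of one of the two colorings.
Starting from $\SymL(V)$, we pass to the stabilizer of each class in turn.
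This takes at most $M$ runs of Neuen's algorithm on $2n$ points, which is within the time bound.
By Lemma~\ref{lem:model}, the result is $\Asem(F)$.
The first oracle yields the coloring $\#$ directly.

With the second oracle we find the classes of $c^*$.
Write the inequalities defining $Q$ as $\langle a,c\rangle\ge1$, where $a\in\{0,\pm1\}^{\mathcal P}$.
By optimality, $c^*$ lies in the span of the vectors $a$ whose inequalities are tight at $c^*$.
Choose a basis among these vectors and let it form the rows of a matrix $A$.
Then $c^*=A^{\mathsf T}(AA^{\mathsf T})^{-1}\mathbf 1$.
By Hadamard's inequality, $\det(AA^{\mathsf T})\le M^M$.
Cramer's rule now shows that distinct coordinates of $c^*$ differ by at least $M^{-M}$, and that $\log\|c^*\|$ is bounded by a polynomial in $M$.
Also, $Q$ contains the ball of radius $1/M$ around $2c^*$.

Given a rational point $c$, at most $n+1$ NP queries find an assignment whose inequality $c$ violates, or confirm that $c\in Q$.
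With this separation oracle, the ellipsoid method \cite{GLS} finds $c\in Q$ with $\|c\|^2\le\|c^*\|^2+\varepsilon^2$ in time polynomial in $M$, $s$ and $\log(1/\varepsilon)$.
Since $c^*$ is the point of the convex set $Q$ closest to the origin, we have
\[
\|c-c^*\|^2\le\|c\|^2-\|c^*\|^2\le\varepsilon^2.
\]
Taking $\varepsilon=M^{-M}/5$ reveals which coordinates of $c^*$ are equal.
\end{proof}

The solutions of a formula of polynomial size can be counted by a zero-error randomized algorithm in expected time $2^{n-\Omega(n/\log n)}$ \cite{IMP}.
This saving absorbs the overhead of Theorem~\ref{thm:detect}.

\begin{corollary}\label{cor:time}
For formulas with $n^{O(1)}$ clauses, generators of $\Asem(F)$ can be computed without an oracle by a zero-error randomized algorithm in expected time $2^{n-\Omega(n/\log n)}$.
\end{corollary}

Once the group is known, the construction of Section~\ref{sec:upper} can be carried out with ordinary SAT calls.

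\begin{corollary}\label{cor:construct}
Let $\kappa=\sqrt{n\log s}$.
Given $F$ and polynomially many generators of a group $G\le\Asem(F)$, one can compute a formula with at most $(2n/\kappa)^{12\kappa}$ clauses that uncovers $G$.
This takes time $n^{O(\kappa)}$ with an oracle that decides the satisfiability of $F$ together with unit clauses.
\end{corollary}
\begin{proof}
We may assume $F\ne\emptyset$.
Let $\mu$ be the distribution of $\varphi(C)$, where $\varphi\in G$ and $C\in F$ are uniform and independent.
Each $\varphi(F)$ is equivalent to $F$, so $\mu$ is an $s$-cover.
It is also invariant under $G$.
Put $k=\lceil\kappa\rceil$.
By Lemma~\ref{lem:core} and \eqref{eq:equivariant}, the formula $K(F,\mu,k)$ uncovers $G$.
Its size is bounded as in Theorem~\ref{thm:upper}.

To compute the cores, we need $\mu(E)$ for all conditions of size at most $k+1$.
List the literals of $E$ as a tuple $t$.
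Whether $\varphi(C)$ satisfies $E$ depends only on $C$ and $\varphi^{-1}(t)$.
The latter is uniformly distributed on the orbit of $t$, which has at most $(2n)^{k+1}$ elements and can be enumerated from the generators.
Since $s\le2^k$, all cores are found in time $n^{O(k)}$.
One oracle call for each candidate clause decides whether it is implied by $F$.
\end{proof}

\subsection{New Variables}\label{sec:newvars}
Lastly, we turn the hypergraph model back into a formula.
An \emph{encoding} of $F$ is a formula $F'$ over a superset of $V$ whose solutions, restricted to $V$, are exactly the solutions of $F$.
The encoding below guesses a semantic symmetry and evaluates $F$ on the permuted assignment.
This is analogous to guessing a linear order in the proof of Fagin's theorem \cite{Fagin}.

\begin{theorem}\label{thm:newvars}
There is an encoding $F'$ of $F$ with $O(n^2)$ new variables and $n^{O(n^{1/3}\log s)}$ clauses such that the syntactic symmetries of $F'$ that map $\Lit(V)$ to itself induce exactly $\Asem(F)$ on it.
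\end{theorem}
\begin{proof}
We add a copy $\hat V$ of $V$, and we write $\hat b$ for the copy of a literal $b$.
We also add variables $p_{a,b}$ for $a,b\in\Lit(V)$, which are meant to say $\pi(b)=a$.
The formula $F'$ has the following clauses.
\begin{enumerate}
\item The clauses $\bigvee_ap_{a,b}$ and $(\n{p_{a,b}}\vee p_{\n a,\n b})$, as well as $(\n{p_{a,b}}\vee\n{p_{a',b}})$ for $a\ne a'$ and $(\n{p_{a,b}}\vee\n{p_{a,b'}})$ for $b\ne b'$.
\item The clause $(\n{p_{a_1,b_1}}\vee\dots\vee\n{p_{a_j,b_j}})$ whenever $\{a_1,\dots,a_j\}$ and $\{b_1,\dots,b_j\}$ are members of $\mathcal P$ of size $j$ on which $\#$ takes different values.
\item The clauses $(\n{p_{a,b}}\vee\n a\vee\hat b)$.
\item A copy of $F$ over $\hat V$.
\end{enumerate}
There are $s+n^{O(d)}=n^{O(n^{1/3}\log s)}$ clauses.

The first group says that the $p_{a,b}$ describe some $\pi\in\SymL(V)$.
By Lemma~\ref{lem:model}, the second says that $\pi\in\Asem(F)$.
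If $\sigma$ is the assignment to $V$, then the third says that $\hat V$ carries a copy of $\pi^{-1}(\sigma)$.
The fourth then holds if and only if $\sigma$ is a solution of $F$.
Since we can always choose the identity for $\pi$, the formula $F'$ is an encoding of $F$.

Let $\varphi\in\Asem(F)$.
Extend it by mapping $p_{a,b}$ to $p_{\varphi(a),b}$ and fixing all literals of $\hat V$.
This maps each of the four groups of clauses onto itself.
For the second group we use that $\varphi$ preserves $\#$.
Conversely, a syntactic symmetry of $F'$ permutes the solutions of $F'$.
If it maps $\Lit(V)$ to itself, then it also permutes their restrictions to $V$, and so it induces a semantic symmetry of $F$.
\end{proof}

For $s=n^c$ with fixed $c\ge4$, this upper bound is asymptotically smaller than the lower bound of Theorem~\ref{thm:lower}.
New variables therefore reduce the worst-case cost of uncovering symmetry.

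\section{Conclusion and Future Work}
All hidden symmetry of a formula of polynomial size can be uncovered on the original variables with subexponentially many clauses.
In the worst case, $n^{\Theta(\sqrt{n\log n})}$ clauses are needed.
An equivalence-preserving preprocessor that adds no variables and keeps formulas polynomially small must therefore miss almost all of the semantic symmetry group on some inputs.
If it also preserves symmetry, it must sometimes forgo an exponential reduction in size.

The most interesting remaining question concerns new variables.
We do not know whether the exponent $1/3$ in Theorem~\ref{thm:newvars} can be lowered, or whether quasipolynomially many clauses always suffice.
The construction would give this if membership in $\Asem(F)$ could always be decided by testing polylogarithmically many literals at a time.
It would also be good to determine the cost on the original variables for formulas with only linearly many clauses, which Theorem~\ref{thm:lower} does not cover.

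\end{document}
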